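# Trimming ADtrees to a Minimum Local Cache of Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

The *AD*tree of Moore and Lee (1998) saves memory by leaving out counts that are zero or that follow from a subtraction. This paper asks how many of the remaining counts are really needed. We give the exact answer for *local* caches, which deduce each contingency table from counts on that table's own attributes.

Every *AD*tree, for attributes of any arity, can be trimmed to a subtree with exactly $N$ nodes. Here $N$ is the sum, over all attribute sets, of the degrees of freedom in the highest-order interaction of the occupied cells. It depends neither on the attribute order nor on which values are pruned, and no local cache with linear deduction has fewer counts. A table with $z$ non-zero entries can be computed from $z$ nodes of the subtree and the counts of their children, whereas the original procedure may visit $2^{z-1}$ nodes. The arithmetic is polynomial in $z$, the number of attributes requested and their arity, though slower than the original on dense tables.

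The depth of the trimmed tree is within a factor of two of the DS dimension of the records. There are datasets with $M$ attributes and $2M$ records for which $N=O(M\log M)$, while every untrimmed *AD*tree has $M^{\Omega(\log M)}$ nodes. On independent skewed binary attributes, with polynomially many records and no leaf-lists, trimming reduces the expected number of nodes by a superpolynomial factor.

## 1. Caching Only What Cannot Be Deduced

Programs that learn from symbolic data spend much of their time building contingency tables. The *AD*tree (Moore & Lee, 1998) does this counting once, in advance, and its main cost is memory. It omits queries that match no records, and it omits the most common value (MCV) of each attribute in each context.

Each omitted count is a linear combination of stored ones, but most datasets obey many other linear relations. How large is the tree once all the relations within each table have been used? And can tables still be recovered from what is left?

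For binary data, the attribute sets that survive all such deductions are known from itemset mining (Kryszkiewicz & Gajek, 2002; Calders & Goethals, 2002). This paper finds the minimum for arbitrary arities, shows that it is attained inside every *AD*tree, and gives an output-sensitive algorithm for reading tables from it. Section 5 compares these results with earlier work.

As in Moore and Lee's paper, there are $R\ge1$ records and $M$ attributes $a_1,\dots,a_M$. Attribute $a_i$ has arity $n_i\le k$. We identify a set of attributes with its set of indices.

### 1.1 Queries as vectors

A *query* $q$ assigns values to a set $\mathrm{att}(q)$ of attributes. It is *on* $S$ if $\mathrm{att}(q)=S$, and *within* $S$ if $\mathrm{att}(q)\subseteq S$.

Let $\chi_q\in\mathbb Q^R$ be the 0/1 vector marking the records that match $q$. The count $C(q)$ is the sum of its entries. Any linear relation among these vectors therefore also holds among the counts.

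The queries on $S$ are the *cells* of the contingency table $\mathbf{ct}(S)$. A cell is *occupied* if its count is non-zero, and $z(S)$ denotes the number of occupied cells. Define

$$V_S=\mathrm{span}\{\chi_q: q\text{ within }S\},\qquad W_S=\sum_{i\in S}V_{S\setminus\{i\}},$$

with $W_\emptyset=\{0\}$. The occupied cells give a basis of $V_S$, so $\dim V_S=z(S)$.

### 1.2 Degrees of freedom

Put

$$h(S)=\dim V_S-\dim W_S,\qquad N=\sum_{S}h(S). \tag{1}$$

By duality, $h(S)$ is the dimension of the space of signed tables that are supported on the occupied cells and whose proper marginals all vanish. Statisticians know it as the degrees of freedom of the highest-order interaction in an incomplete table (Bishop, Fienberg, & Holland, 1975). Three cases will be useful.

- For one attribute, $h$ is one less than the number of values that occur.
- For two attributes, view the occupied cells as the edges of a bipartite graph on the values. Then $h$ is the number of independent cycles. A $3\times3$ table with only its diagonal empty has $h=1$, although none of its $2\times2$ subtables is full.
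- For binary attributes, the only signed tables with vanishing marginals are multiples of the $\pm1$ checkerboard. So $h(S)=1$ if $S$ is *shattered*, meaning that all $2^{|S|}$ cells are occupied, and $h(S)=0$ otherwise.

### 1.3 *AD*trees

The *dense* *AD*tree has an *AD*node for every query. For each $j$ larger than all indices in $\mathrm{att}(q)$, node $q$ has a Vary $a_j$ node, whose children are the queries $(q,a_j=v)$. We call $q$ their parent.

A *pruning rule* selects one value at every Vary node. The *sparse* *AD*tree consists of the queries with non-zero count whose path from the root uses no selected value. Moore and Lee select the MCV. We allow any rule, and we do not use leaf-lists unless we say so.

Their procedure **MakeContab** computes $\mathbf{ct}(S)$ by a recursion that reaches every node of the sparse tree within $S$.

## 2. Cache Reduction IV: The Trimmed *AD*tree

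List the children of each Vary node by increasing value, except that the pruned value goes last. Then order all queries as follows.

- If $\mathrm{att}(p)\neq\mathrm{att}(q)$, then $p\prec q$ when $\sum_{i\in\mathrm{att}(p)}2^i<\sum_{i\in\mathrm{att}(q)}2^i$.
- Otherwise their paths separate at a Vary node, and the query taking the earlier child comes first.

This order has three properties. In the last two, $j$ is larger than every index in $S$.

- **(O1)** If $\mathrm{att}(p)\subsetneq\mathrm{att}(q)$, then $p\prec q$.
- **(O2)** Every query within $S$ precedes every query that uses $a_j$.
- **(O3)** If $p\prec q$ are within $S$, then $(p,a_j=u)\prec(q,a_j=v)$ for all $u,v$.

Scan the queries within $S$ in this order. Accept a query when its vector is not in the span of the earlier ones, and let $B(S)$ be the set accepted. A query $q$ is *essential* if $q\in B(\mathrm{att}(q))$.

The *trimmed* *AD*tree keeps only the essential *AD*nodes, with their Vary nodes. In a Vary node, the slot of an essential child holds a pointer as before. The slot of any other child holds that child's count.

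**Lemma 1.** *Let $j$ be larger than every index in $S$.*

1. *The vectors of $B(S)$ form a basis of $V_S$, and every member of $B(S)$ is essential.*
2. *The members of $B(S\cup\{j\})$ that do not use $a_j$ are exactly those of $B(S)$.*
3. *If $(q,a_j=v)\in B(S\cup\{j\})$, then $q\in B(S)$, and $v$ is not the pruned value of the Vary $a_j$ node of $q$.*

*Proof.* The scan is the greedy choice of a basis. A vector outside the span of its predecessors within $S$ is also outside the span of its predecessors within $\mathrm{att}(q)$. This proves part 1, and part 2 follows from (O2).

For part 3, suppose that $q\notin B(S)$. Then $\chi_q=\sum_p c_p\chi_p$, summed over queries $p\prec q$ within $S$. Multiplying entrywise by $\chi_{(a_j=v)}$ gives

$$\chi_{(q,a_j=v)}=\sum_p c_p\,\chi_{(p,a_j=v)}.$$

By (O3), every query on the right precedes $(q,a_j=v)$, so that query is rejected. If $v$ is the pruned value, it is rejected because

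$$\chi_{(q,a_j=v)}=\chi_q-\sum_{u\ne v}\chi_{(q,a_j=u)}$$

and again all queries on the right precede it. ∎

Call a set of queries *locally spanning* if, for every $S$, its members within $S$ span $V_S$. This says that every table can be deduced linearly from counts on its own attributes. By Lemma 1, the essential queries are locally spanning.

**Theorem 1.** *For every dataset, attribute order and pruning rule, the essential nodes form a subtree of the sparse ADtree that contains the root. Exactly $h(S)$ of them are on $S$, so the subtree has $N$ nodes. Every locally spanning set has at least $h(S)$ members on $S$, and hence at least $N$ members.*

*Proof.* The root is essential, and essential queries have non-zero counts. By part 3 of Lemma 1, the parent of an essential query is essential, and the step between them is not pruned. So the essential nodes form a subtree of the sparse tree.

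By (O1), the scan for $B(S)$ meets all queries on proper subsets of $S$ before any query on $S$. The former span $W_S$, so it accepts exactly $h(S)$ of the latter.

In any locally spanning set, the members on proper subsets of $S$ lie in $W_S$. At least $h(S)$ further members are needed to span $V_S$. ∎

Apart from one tag bit per slot, the trimmed tree never occupies more words than the sparse tree it comes from. In all it occupies $O(N\sum_i n_i)$ words. Appendix B builds it directly, without first building the sparse tree.

### 2.1 Could nonlinear deduction do better?

It cannot when counts are large. Fix a set $D$ of distinct records, and consider the datasets in which each of them occurs between 1 and $K$ times. All these datasets have the same $N$.

A *local cache* stores a string $\sigma_T$ for each attribute set $T$, from a prefix-free code for that set. The string $\sigma_T$ must be a function of $\mathbf{ct}(T)$, and $\mathbf{ct}(S)$ must be a function of the strings $\sigma_T$ with $T\subseteq S$. These functions are arbitrary and may depend on $D$ and $K$.

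**Theorem 2.** *For fixed $D$ and $K\to\infty$, the least possible average length of a local cache over these datasets is $N\log_2K+O(1)$ bits.*

*Proof.* Fix any pruning rule. The counts of the essential nodes form a local cache of $N\lceil\log_2(|D|K+1)\rceil$ bits.

For the lower bound, choose the multiplicities independently and uniformly, and write $H$ for entropy. Fix $S$, and let $Y$ be the collection of proper marginals of $\mathbf{ct}(S)$. Since $\sigma_S$ and $Y$ determine $\mathbf{ct}(S)$, the expected length of $\sigma_S$ is at least $H(\mathbf{ct}(S))-H(Y)$.

Choose one member of $D$ in each occupied cell and condition on the multiplicities of the others. This shows that $H(\mathbf{ct}(S))\ge z(S)\log_2K$. On the other hand, $Y$ is determined by $\dim W_S$ counts, so

$$H(Y)\le\bigl(z(S)-h(S)\bigr)\log_2(|D|K+1).$$

The difference is at least $h(S)\log_2K-|D|\log_2(|D|+1)$. Now sum over the at most $N$ sets with $h(S)>0$. ∎

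Theorem 2 gives the decoder the pattern of occupied cells for free. The trimmed tree gets no such help. The next section shows how it finds that pattern from the counts in its Vary nodes.

## 3. Computing Contingency Tables from the Trimmed *AD*tree

**MakeContab** cannot be used, because it needs nodes that we have removed. It is also slow on some sparse tables.

For example, take $n$ binary attributes and records of types $r=0,\dots,n$. Type $r$ occurs $2^{n-r}$ times and has $a_i=2$ exactly when $i\le r$. For any $j$, the records of type $j-1$ outnumber those of all higher types together. So value 2 is the rarer value at every Vary node reached by assigning only 2s, and the MCV tree has $2^n$ nodes. **MakeContab** visits them all to produce a table with $z=n+1$ non-zero entries. The trimmed tree has $n+1$ nodes.

We instead add one attribute at a time. After processing a prefix $T$ of $S$, we hold:

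- the list $Z$ of occupied cells of $\mathbf{ct}(T)$, with their counts;
- the list $B=B(T)$, in the order $\prec$;
- the square matrix $E$ with $E[q,x]=1$ if cell $x\in Z$ matches $q\in B$, and $0$ otherwise.

The algorithm is:

> **MakeSparseContab**($S$)
>
> Let $Z$ contain the empty cell, with count $R$. Let $B:=(\text{root})$ and $E:=[1]$.
>
> For each $j\in S$, in increasing order:
>
> 1. For each value $v$ and each $q\in B$, read $y_v[q]:=C(q,a_j=v)$ from the Vary $a_j$ node of $q$.
> 2. For each $v$, let $w_v:=E^{-1}y_v$.
> 3. Let $Z^+$ consist of the cells $(x,a_j=v)$ with $w_v[x]\neq0$, with counts $w_v[x]$.
> 4. Scan the children $(q,a_j=v)$ of the current members of $B$ in the order $\prec$. Append a child to $B$ if its indicator on $Z^+$ is independent of those already in $B$.
> 5. Let $Z:=Z^+$, and update $E$ and $E^{-1}$.
>
> Return $Z$.

**Theorem 3.** *Let $|S|=n\geq1$ and $z=z(S)$. The trimmed tree yields $\mathbf{ct}(S)$ after reading at most $z$ ADnodes and at most $nkz$ counts of their children. The number of arithmetic operations is $O(kz^2(n+z))$. For binary attributes, a variant needs only $O(nz(n+z))$ operations. The same bounds hold for an untrimmed sparse ADtree.*

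We prove correctness here, and the two running times in Sections 3.1 and 3.2.

The matrix $E$ is invertible because $B(T)$ is a basis of $V_T$. Also,

$$C(q,a_j=v)=\sum_{x\in Z}E[q,x]\,C(x,a_j=v).$$

Hence $w_v[x]=C(x,a_j=v)$, and step 3 gives the correct table.

By parts 2 and 3 of Lemma 1, $B(T\cup\{j\})$ consists of $B(T)$ and some of the children scanned in step 4. Every query outside $B(T\cup\{j\})$ is spanned by earlier members of that set. Step 4 therefore produces exactly $B(T\cup\{j\})$. These nodes are essential, so they are present in the tree.

The list $B$ only grows and ends with $z$ members, which gives the bounds on reading. An untrimmed tree contains the same nodes, and the one count missing from each Vary node is found by subtraction.

### 3.1 Complexity of building a contingency table

Consider one round, and let $\delta=|Z^+|-|Z|$. Steps 1–3 cost $O(kz^2)$, as does writing down the indicator rows of all the children.

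For each $x\in Z$, choose one extension in $Z^+$ and subtract its column from the columns of the other extensions of $x$. Put the $\delta$ altered columns last. The old rows become $(E\;\;0)$.

Whether a child is accepted now depends only on its last $\delta$ entries. So step 4 is Gaussian elimination on at most $kz$ vectors of length $\delta$, which costs $O(kz\delta^2)$. The new matrix and its inverse are

$$\begin{pmatrix}E&0\\F&G\end{pmatrix},\qquad\begin{pmatrix}E^{-1}&0\\-G^{-1}FE^{-1}&G^{-1}\end{pmatrix}.$$

Computing the inverse and undoing the column operations costs $O((\delta+1)z^2)$.

The values of $\delta$ sum to $z-1$ over all rounds, so the total is $O(nkz^2+kz^3)$. Neither $R$ nor $M$ appears in this bound. The arithmetic is rational, and by Cramer's rule numbers of $O(z\log z+\log R)$ bits suffice.

### 3.2 Binary attributes

For binary data, elimination can be replaced by the order-shattering recursion of Anstee, Rónyai, and Sali (2002). Number the attributes of $S$ as $1,\dots,n$.

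For $U\subseteq\{1,2\}^t$, let $U'$ be its projection onto the first $t-1$ coordinates. Let $U''\subseteq U'$ consist of the points that have both extensions in $U$. Thus $|U|=|U'|+|U''|$. Define

$$\mathcal B(U)=\mathcal B(U')\cup\{T\cup\{t\}:T\in\mathcal B(U'')\}.$$

The base cases are $\mathcal B(\emptyset)=\emptyset$, and $\mathcal B(U)=\{\emptyset\}$ when $t=0$ and $U$ is non-empty. Induction on $t$ shows that:

- $|\mathcal B(U)|=|U|$;
- $\mathcal B(U)$ grows with $U$;
- each of its members is shattered by $U$;
- it is closed under deleting the largest element of a member.

We use only sets $U$ of occupied cells. Each $T\in\mathcal B(U)$ then has $h(T)=1$, so there is a unique essential node $q_T$ on $T$.

Suppose that we know the sums

$$y[T]=\sum_{x\in U,\;x\text{ matches }q_T}w(x)\qquad(T\in\mathcal B(U)).$$

We recover the unknown weights $w$ in three steps.

1. Recurse on $U'$ to find $w(x,1)+w(x,2)$ for every $x\in U'$. This determines the weights above each $x\notin U''$.
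2. For $T\in\mathcal B(U'')$, find the sum of $w(x,1)$ over the points $x$ that match $q_T$. It equals $y[T\cup\{t\}]$ or $y[T]-y[T\cup\{t\}]$, according to the last value in $q_{T\cup\{t\}}$.
3. Subtract the known terms with $x\notin U''$, and recurse on $U''$ to find the remaining $w(x,1)$.

The nodes $q_T$ with $T\in\mathcal B(U'')$ are closed under taking parents, so one point can be matched against all of them in $O(|U''|)$ time. If $U$ is kept sorted, with the lengths of the common prefixes of neighbors, then $U'$ and $U''$ take linear time to form. The cost therefore satisfies

$$f(U)\le f(U')+f(U'')+O(|U'||U''|+|U|),$$

which gives $f(U)=O(|U|^2+t|U|)$. The same recursion lists $\mathcal B(U)$.

In **MakeSparseContab**, take $B=\{q_T:T\in\mathcal B(Z)\}$ and use this solver in step 2. These lists are nested from round to round and end with $z$ members. The $n$ rounds cost $O(nz(n+z))$, which completes the proof of Theorem 3. ∎

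## 4. How Much Memory Is Saved?

The results of this section are proved in Appendix A.

### 4.1 When is the trimmed tree small?

A *pseudo-cube* on $S$ is a non-empty set of occupied cells in which each cell has, for every $i\in S$, a neighbor differing from it only in $a_i$. The *DS dimension* $d_{\mathrm{DS}}$ is the largest size of a set $S$ that carries a pseudo-cube (Daniely & Shalev-Shwartz, 2014).

**Theorem 4.** *The depth $d$ of the trimmed tree satisfies $d_{\mathrm{DS}}/2\le d\le d_{\mathrm{DS}}$, and*

$$N\le\sum_{i=0}^{d}\binom Mi\min\{R,(k-1)^i\}.$$

*On a family of datasets closed under repeating attributes, $N$ is bounded by a polynomial in $R$ and $M$ if and only if the DS dimension is bounded.*

Think of the records as hypotheses and the attributes as the points that they label. Finite DS dimension characterizes multiclass PAC learnability (Brukhim, Carmon, Dinur, Moran, & Yehudayoff, 2022). So the datasets drawn from a hypothesis class have locally spanning sets of polynomial size exactly when the class is learnable.

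### 4.2 Would a better order or pruning rule be enough?

It would not, even with leaf-lists of substantial size.

**Theorem 5.** *For every even $t\ge2$ there are two datasets with $M=3^t$ attributes and $R=2M$ records:*

- *a binary dataset with $N=O(M^3)$;*
- *a dataset of arity $2t+2$ with $N=1+(2t+1)M$.*

*On each of them, every sparse ADtree has at least*

$$\binom{\sqrt M}{t/2}=M^{(1/4-o(1))\log_3M}$$

*nodes. This holds for every attribute order, every pruning rule, and every leaf-list threshold $R_{\min}\le2\sqrt M$.*

Moore and Lee's upper bound for binary data is $M^{O(\log R)}$. The first example thus has the worst possible exponent, up to a constant factor.

On that example, **MakeContab** visits the whole tree when asked for the table on all attributes. The $O(nR)$ bound stated in Section 4.2 of their paper therefore does not hold for the procedure as written. Theorem 3 supplies a polynomial bound.

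### 4.3 Skewed independent attributes

The savings are not confined to designed examples. Suppose that all entries are independent, taking value 2 with probability $p<1/2$ and value 1 otherwise. Moore and Lee's heuristic estimate of the tree size for this model (their Formula 16) is

$$\Phi=\sum_{i=0}^{L}\binom Mi,\qquad L=\lfloor\log_{1/p}R\rfloor.$$

**Theorem 6.** *Fix $0<p<1/2$ and $c\ge1$, and let $M\to\infty$ with $M\le R\le M^c$. Then $\mathbb E[N]\le3M^2\Phi$. The expected number of nodes of the MCV-pruned ADtree without leaf-lists is at least*

$$\Phi\cdot M^{(\gamma-o(1))\log_2\log_2M},\qquad\gamma=1-\frac1{\log_2(1/p)}>0.$$

The original tree exceeds the estimate by a superpolynomial factor, while the trimmed tree stays below $3M^2$ times it. The excess that we exhibit consists of nodes matching $O(\log M)$ records, so leaf-lists would also remove it. They do not remove the excess in Theorem 5.

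## 5. Alternative Data Structures

### 5.1 Why not use a condensed set of itemsets?

This is the closest earlier work. Mannila and Toivonen (1996) recovered counts from Frequent Sets by inclusion–exclusion. Disjunction-free sets (Bykowski & Rigotti, 2001), generalized disjunction-free sets (Kryszkiewicz & Gajek, 2002) and non-derivable itemsets (Calders & Goethals, 2002) discard itemsets whose counts follow from those of their subsets.

For binary data and support threshold one, the generalized disjunction-free sets are the shattered sets. In that case the attribute sets kept by our tree are theirs. The idea of storing a border of extra counts, as our Vary slots do, also comes from that literature.

Higher arities can be handled there by making one item for each attribute–value pair. An itemset is then discarded only if some pattern of presence and absence of its items never occurs. In that event inclusion–exclusion expresses its vector through those of its proper subsets. The retained itemsets are therefore locally spanning, and by Theorem 1 there are at least $N$ of them.

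There can be far more, as a variant of the Cantor class of Daniely, Sabato, Ben-David, and Shalev-Shwartz (2011) shows. Take a record for each $x\in\mathbb F_2^r$ and an attribute for each non-zero linear form $f$. Give the attribute the value $*$ if $f(x)=0$, and the value $x$ otherwise.

The graph of every two-way table is a double star together with isolated edges. So the trimmed tree has depth one, and $N=O(M^2)$. But the items $a_f=*$ of any linearly independent set of forms occur in all patterns. This gives $M^{\Omega(\log M)}$ non-derivable itemsets.

### 5.2 Why not use a sparse Möbius transform?

Recovering a sparse table one attribute at a time is the method of Chakrabarty and Huang (2012) and of Wendler, Amrollahi, Seifert, Krause, and Püschel (2021). For binary data the latter use $O(nz)$ oracle calls and $O(nz^2)$ operations. Erginbas, Kang, Polito, and Ramchandran (2026) reduce the number of calls when the degree is low.

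Our outer loop is taken from this line of work. Those algorithms, however, may ask the oracle about long conjunctions, which an *AD*tree does not store. Lemma 1 shows that sufficient measurements can always be found among the nodes of a minimum cache.

The greedy selection of a basis follows Möller and Buchberger's (1982) algorithm for standard monomials. Our order is chosen so that a single tree serves every table and has only $h(S)$ nodes on each $S$.

### 5.3 Why not grow the tree lazily?

Dynamic *AD*trees (Komarek & Moore, 2000) create only the nodes that requested tables reach. That reduces the number of attribute sets covered, but leaves the redundancy inside each table. On the data of Theorem 5, one request reaches the whole sparse tree.

## 6. Discussion

### 6.1 What about speed on dense tables?

**MakeContab** is loglinear in the size of a full table. Our procedure is quadratic for binary attributes and cubic in general. It wins when tables are very sparse or the untrimmed tree does not fit in memory, and it loses on nearly full tables.

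We do not know whether a minimum local cache can support time nearly linear in $z$. All results here are theoretical, and we have not measured $N$ on real datasets.

### 6.2 What about non-local caches?

Theorems 1 and 2 do not cover a cache that answers for $S$ using data filed under other attributes. The dataset itself is such a cache, and so is one that merges identical attributes. We claim no lower bound for these.

### 6.3 What happens when records are added?

New records can change an MCV. The trimmed tree need not respond, because its size is minimal under every pruning rule.

Suppose that the pruned values are held fixed. Appending a coordinate to the vectors preserves independence, so every essential node stays essential. Also $z(S)$ rises by at most one and $\dim W_S$ does not fall. A new record therefore adds at most one node for each attribute set and removes none. The counts that it matches must still be updated.

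## Appendix A: Memory Costs

**The depth of the trimmed tree (Theorem 4)**

The two inequalities adapt the spanning lemma of Hanneke, Meng, Moran, and Shaeiri (2026) and the counting argument of Pabbaraju (2026), respectively. We include the short proofs.

If $h(S)>0$, some non-zero signed table on the occupied cells has vanishing proper marginals. A line parallel to an axis cannot meet its support in exactly one cell. So the support is a pseudo-cube, and $d\le d_{\mathrm{DS}}$.

Conversely, let $P$ be a pseudo-cube on $S$, with $|S|=d_{\mathrm{DS}}$. Delete all records outside $P$. Restriction to the remaining records maps each $V_T$ onto the new $V_T$, and each $W_T$ onto the new $W_T$. Hence no $h(T)$ increases.

In the reduced dataset, $B(S)$ has $|P|$ members, each using at most $d$ attributes. Fix $i\in S$. The members that avoid $a_i$ are independent in $V_{S\setminus\{i\}}$. That space has dimension at most $|P|/2$, since every cell has a neighbor in direction $i$. So at least $|P|/2$ members use $a_i$. Summing over $i$ gives $d_{\mathrm{DS}}|P|/2\le d|P|$.

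The bound on $N$ holds because $h(S)\le z(S)\le R$, and at most $(k-1)^{|S|}$ queries on $S$ avoid all pruned values. It is polynomial when $d_{\mathrm{DS}}$ is bounded.

Now take a dataset whose trimmed tree has depth $d$, and repeat every attribute $m$ times. This leaves $R$ unchanged and multiplies $M$ by $m$. It also creates at least $m^d$ sets with $h>0$. If $d_{\mathrm{DS}}$ is unbounded on the family then so is $d$, and no polynomial bounds $N$. ∎

**Datasets on which every untrimmed tree is large (Theorem 5)**

A *block of level 0* has one attribute and two records, with values 1 and 2. A *block of level $s$* consists of three blocks of level $s-1$, numbered modulo 3, with disjoint records and attributes. Each attribute of sub-block $c$ takes value $\alpha_s$ on the records of sub-block $c+1$, and value $\beta_s$ on those of sub-block $c+2$.

Each dataset is a block of level $t$. The binary one has $(\alpha_s,\beta_s)=(1,2)$, and the other has $(\alpha_s,\beta_s)=(2s+1,2s+2)$.

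*The binary dataset has small $N$.* Take four attributes and the smallest block containing them. Its sub-blocks contain $m_0,m_1,m_2\le3$ of them. The records of sub-block $c$ show at most $2^{m_c}$ patterns, and the records outside the block show only the two constant patterns. The total is at most $8+2+1+2=13<16$. No four attributes are shattered, so $N\le\sum_{i\le3}\binom Mi$.

*The second dataset has small $N$.* Take two attributes and the smallest block containing them, of level $s$. We may assume that they lie in sub-blocks $c$ and $c+1$. The occupied cells have the forms

$$(u,\beta_s),\qquad(\alpha_s,v),\qquad(\beta_s,\alpha_s),\qquad(g,g),$$

where $u,v<\alpha_s$ and $g>\beta_s$. Their graph consists of two disjoint stars and some isolated edges, so $h=0$. The trimmed tree therefore has depth one. Every attribute takes $2t+2$ values, so $N=1+(2t+1)M$.

*Every sparse tree is large.* Put $b=3^{t/2}=\sqrt M$. Call an attribute *available* at a node if it comes after all attributes of that node's query. We prove the following claim by induction on $\ell$, for $0\le\ell\le t/2$ and $0\le m\le b$.

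> Suppose that a node matches all records of a block $X$ of level $t/2+\ell$, and that at most $m$ attributes of $X$ are unavailable there. Then at least $\binom{b-m}{\ell}$ nodes lying $\ell$ levels below it each match a whole block of level $t/2$.

The case $\ell=0$ is immediate, so let $\ell\ge1$. The block $X$ has at least $b$ attributes. For $1\le i\le b-m$, consider its $i$th available attribute.

This attribute is constant on each of the two sub-blocks of $X$ that do not contain it, and the two constants differ. At most one of them is pruned. So some child matches a whole sub-block, and at most $m+i$ attributes of that sub-block are unavailable at the child. By induction, the number of nodes obtained is at least

$$\sum_{i=1}^{b-m}\binom{b-m-i}{\ell-1}=\binom{b-m}{\ell}.$$

This proves the claim. Apply it at the root, with $m=0$ and $\ell=t/2$. All nodes used match at least $2b$ records, so none is made a leaf-list when $R_{\min}\le2b$. ∎

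**Skewed independent attributes (Theorem 6)**

*The trimmed tree.* Let $|S|=L+j$ with $j\ge3$. Consider the $|S|$ cells in which exactly one attribute has value 1. Since $R<p^{-(L+1)}$, the expected count of each is at most $Rp^{L+j-1}<p^{j-2}$.

For $S$ to be shattered, these cells must contain $|S|$ distinct records. A union bound over the choices of those records gives probability at most

$$p^{(j-2)|S|}\le R^{-(j-2)}\le M^{-(j-2)}.$$

Using $\binom M{L+j}\le\binom ML M^j/j!$, we obtain

$$\mathbb E[N]\le\Phi+\binom ML\Bigl(M+M^2\sum_{j\ge2}\frac1{j!}\Bigr)\le3M^2\Phi.$$

*The MCV tree.* Let $u=\lceil\log_2\log_2M\rceil$, and let $s$ be the largest integer with $Rp^s\ge4\cdot2^u$. Then

$$s+u=L+\gamma u+O(1).$$

Fix any $s+u$ attributes. Let $X_i$ be the number of records with value 2 on the first $i$ of them, so that $X_i$ is binomial with mean $Rp^i$.

Choose $0<\varepsilon<1/2$ with $p(1+\varepsilon)<(1-\varepsilon)/2$. By Chebyshev's inequality, the probability that $|X_i-Rp^i|>\varepsilon Rp^i$ for some $i\le s$ is at most $2/(\varepsilon^2Rp^s)$, which tends to zero. Outside this event,

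$$X_i<X_{i-1}/2\quad(1\le i\le s),\qquad2^{u+1}\le X_s\le8\cdot2^u/p.$$

Now require the next $u$ counts to be exactly

$$2^u-1,\quad2^{u-1}-1,\quad\dots,\quad1.$$

Given $X_{i-1}=x$, each value of $X_i$ between $0$ and $x$ has probability at least $p^x$. So the requirement holds with conditional probability at least $p^{O(2^u)}=M^{-O(1)}$.

When it does, value 2 is present and strictly rarer at every step. The MCV tree then has a node on the chosen attributes. Its expected size is thus at least $\binom M{s+u}M^{-O(1)}$.

Finally, $L=O(\log M)$, so $\Phi\le(L+1)\binom ML$ for large $M$, and

$$\binom M{s+u}\Big/\binom ML=M^{(1-o(1))\gamma u}.$$

Combining these estimates proves the theorem. ∎

## Appendix B: Building the Trimmed *AD*tree

We use the MCV rule and break ties by value. The procedure below is given the occupied cell of each record in $\mathbf{ct}(S)$, the ordered list $B(S)$, and its matrix $E$.

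> **Grow**($S$)
>
> For each $j$ larger than every index in $S$:
>
> 1. Make one pass through the records to compute $\mathbf{ct}(S\cup\{j\})$ and the new cell of each record.
> 2. Multiply by $E$ to obtain $C(q,a_j=v)$ for all $q\in B(S)$ and all $v$. These counts determine the pruned values.
> 3. Compute $B(S\cup\{j\})$ as in step 4 of **MakeSparseContab**.
> 4. Create the Vary $a_j$ node of each essential node on $S$, and an *AD*node for each member of $B(S\cup\{j\})$ that is on $S\cup\{j\}$.
> 5. If any *AD*node was created, call **Grow**($S\cup\{j\}$).

Create the root and call **Grow**($\emptyset$). Essential nodes are closed under taking parents, so every set with $h(S)>0$ is reached. There are at most $N$ such sets.

Each table formed has at most $\zeta=\min\{R,k^{d+1}\}$ occupied cells. By the analysis of Section 3.1, the whole tree is built in

$$O\bigl(MN(R+k\zeta^3)\bigr)$$

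arithmetic operations. For bounded arity and bounded DS dimension this is $O(MNR)$.
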